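# The Optimal Oracle for Learning Multiple Markov Chains: Harmonic Means and Random Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to allocate at most $n$ samples among several ergodic Markov chains so that all their transition matrices are estimated accurately, under the realized loss of Talebi and Maillard. The usual benchmark is an oracle that knows the chains and fixes its sample sizes in advance. We ask what this oracle can achieve, with the same estimator, if it may adapt. A simple rule is optimal on every sample path, and we find the limit law of its loss for almost every instance. The constant $\Lambda$ of the static benchmark is a sum of arithmetic means of weighted chi-square variables; the optimal constant is the sum of their *harmonic* means. For $K$ two-state chains the rate itself changes: the optimal loss at confidence $1-\delta$ is $n^{-a+o(1)}$, where $a=2/(1+(1-\delta)^{1/K})$. We also show that a learner who does not know the chains can obtain such gains only on a null set of instances.

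## 1 Introduction

Consider the following sequential allocation problem. There are $K$ ergodic Markov chains on $S$ states and a budget of $n$ pulls. Each pull advances one chain by one step, and at the end every transition matrix is estimated from its observed transitions. Talebi and Maillard [1], who introduced the problem, charge each chain the squared errors of its estimated rows, weighted by the observed state frequencies. The loss $L_n$ is the largest of these $K$ charges. Their benchmark is an oracle that samples the chains in fixed proportions. It leads to the value $\Lambda/n$, which they call the asymptotically optimal loss. Here $\Lambda$ is the sum of the Gini indices of all rows.

Static oracles are standard in this area. However, the loss in [1] is a *realized* error, whereas earlier work used expected errors. A realized error fluctuates as samples arrive, and an oracle that knows the chains can watch it do so. This raises a question that, to our knowledge, has not been asked:

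> With the estimator held fixed, what is the smallest loss that allocation can achieve?

The answer depends on the *first* time each estimate reaches a given accuracy. This time is also of independent interest, since it is what an experiment with known ground truth reports as the number of samples needed to reach a target.

### 1.1 Related Work

Adaptive allocation for estimating several means is studied in [2, 3, 4], and its analogue for controlled chains in [5]. All these works compare with a fixed allocation or occupancy measure. For a single chain, asymptotic normality is classical [6], and minimax rates appear in [7, 8]. Those results concern trajectories of deterministic length.

The closest statistical work is by Hjort and Fenstad [9]; see also [10]. They find the limit laws of the *last* time, and the number of times, that an estimator is inaccurate. These have the same scaling in every dimension. The first accurate time behaves differently, because it is sensitive to recurrence and to arithmetic properties of the parameter.

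Our proofs use several classical ideas. Getoor [11] computed the law of the last exit of Brownian motion from a ball, and time inversion turns such exits into first passages [12]. This gives Lemma 4 when all eigenvalues are equal. For unequal eigenvalues we combine Chung's last-exit argument [13] with Newton's theorem on ellipsoidal shells. We have not seen the resulting harmonic-mean identity stated. Lemma 5 is a form of an estimate of Spitzer [14], and the passage from chains to Brownian motion uses [15]. The bound for learners follows Le Cam's Bayesian approach to superefficiency [16].

### 1.2 Overview and Contributions

(i) We give an oracle, FP-MC, that meets a target loss whenever any allocation chosen in hindsight does (Lemma 3).

(ii) We find the limit law of the first accurate time of a chain (Theorem 1), and hence that of the optimal loss (Theorem 2). There are three regimes, according to whether a chain has one, two, or more free parameters.

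(iii) FP-MC may leave part of the budget unspent. We show that an oracle forced to spend everything still beats every static allocation at every confidence level, as soon as $K\ge2$ (Theorem 3).

(iv) We determine the best constant available to learners (Theorem 4). It follows that no learner is uniformly good in the sense of [1].

The limit theorems are for a fixed instance as $n\to\infty$. Their proofs are in the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

Let $P$ be an ergodic transition matrix on $S\ge2$ states, with stationary distribution $\pi$. Let $C$ be the block-diagonal matrix with blocks
$$C_x=\operatorname{diag}P(x,\cdot)-P(x,\cdot)^{\top}P(x,\cdot).$$
Its rank is the number of free parameters,
$$d=\#\{(x,y):P(x,y)>0\}-S\ge1.$$
Its nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ sum to the total Gini index $G=\sum_{x,y}P(x,y)(1-P(x,y))$.

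With independent standard Gaussians $Z_i$, define
$$Q=\sum_{i=1}^d\lambda_iZ_i^2,\qquad F(u)=\mathbb P(Q\le u),\qquad \Gamma=\frac1{\mathbb E[1/Q]}.$$
Thus $G$ and $\Gamma$ are the arithmetic and harmonic means of $Q$. If $d\ge3$, then $\Gamma>0$, and we let $R$ have the law
$$\mathbb P(R\in dr)=\frac{\Gamma}{r}\,\mathbb P(Q\in dr).\tag{1}$$
If $d\le2$, then $\Gamma=0$, and we set $R=0$.

**Lemma 1.** *The variable $R$ has mean $\Gamma$ and is stochastically smaller than $Q$. Moreover,*
$$\frac1\Gamma=\int_0^\infty\prod_{i=1}^d(1+2\lambda_is)^{-1/2}\,ds,\qquad G-1\le G-2\lambda_1\le\Gamma<G.$$

A real number $p$ is *Diophantine* if there are $c,\kappa>0$ such that $\operatorname{dist}(mp,\mathbb Z)\ge cm^{-\kappa}$ for all integers $m\ge1$. Almost every real number is Diophantine, and so is every algebraic irrational.

**Definition 1 (Generic Chain).** An ergodic chain is *generic* if each of its rows has an entry that is zero or Diophantine.

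Almost every ergodic matrix with a prescribed pattern of zeros is generic. Some such condition is needed: the uniform matrix, for example, is estimated exactly after $S^2$ steps with positive probability.

### 2.2 Model and Problem Statement

An instance consists of $K$ independent ergodic chains $P_1,\dots,P_K$ with fixed initial states. It is generic if all its chains are. A subscript $k$ marks the quantities of chain $k$, and limit variables with different subscripts are independent. We write
$$\Lambda=\sum_kG_k,\qquad\Lambda^\star=\sum_k\Gamma_k.$$

Among the first $T$ transitions of a chain, let $N_T(x,y)$ count those from $x$ to $y$, and put $N_T(x)=\sum_yN_T(x,y)$. Following [1], we take $\alpha=1/(3S)$ and define
$$\widehat P_T(x,y)=\frac{N_T(x,y)+\alpha}{N_T(x)+\alpha S},\qquad \ell(T)=\sum_x\frac{N_T(x)}{T}\,\big\|\widehat P_T(x,\cdot)-P(x,\cdot)\big\|^2.$$
All norms are Euclidean. We count transitions where [1] counts observed states, which changes one visit count by one.

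An algorithm pulls chains sequentially and stops with $T_k\ge1$ pulls of chain $k$, where $\sum_kT_k\le n$. It is *exhaustive* if $\sum_kT_k=n$ always, as for the algorithms in [1]. It is *static* if the $T_k$ are deterministic. An *oracle* may use the true matrices to choose its pulls, but must report the estimates $\widehat P$. A *learner* uses only its observations and independent randomness.

### 2.3 Performance Measures

The loss of an algorithm is $L_n=\max_k\ell_k(T_k)$. Its *PAC loss* at level $\delta\in(0,1)$ is the smallest $\varepsilon$ with $\mathbb P(L_n>\varepsilon)\le\delta$. No allocation can improve on the loss that is optimal in hindsight,
$$L_n^\star=\min\Big\{\max_k\ell_k(T_k):\ T_k\ge1,\ \sum_kT_k\le n\Big\}.$$
We denote the $(1-\delta)$-quantile of $L_n^\star$ by $\varepsilon_n^\star(\delta)$, and convergence in law by $\Rightarrow$.

### 2.4 Static Allocation

Define
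$$\Phi(z)=\max\Big\{\prod_kF_k(z_k):\ z_k\ge0,\ \sum_kz_k\le z\Big\},\qquad z_\delta=\min\{z:\Phi(z)\ge1-\delta\}.$$

**Lemma 2.** *If each $T_k/n$ converges in probability to a constant $\eta_k>0$, then $nL_n\Rightarrow\max_kQ_k/\eta_k$. On a generic instance, every static allocation satisfies $\limsup_n\mathbb P(nL_n\le z)\le\Phi(z)$.*

The best static PAC loss is therefore $(z_\delta+o(1))/n$.

**Remark 1.** Lemma 1 of [1] states that $T\ell(T)\to G$. The limit is in fact the nondegenerate variable $Q$, and the proof there computes its mean. Theorem 3 of [1] relies on that statement and needs a corresponding correction, which Lemma 2 and Theorem 4 provide.

## 3 The FP-MC Algorithm

The oracle FP-MC (First Passage for Markov Chains) always advances the chain that is currently estimated worst.

> **Algorithm 1: FP-MC**
>
> **Input:** budget $n$, target $\varepsilon$.
>
> 1. Pull each chain once.
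> 2. While budget remains and $\max_k\ell_k(T_k)>\varepsilon$, pull a chain attaining this maximum.

Its behavior is described by the first accurate times
$$\tau_k(\varepsilon)=\min\{T\ge1:\ell_k(T)\le\varepsilon\},$$
which are almost surely finite.

**Lemma 3 (Pathwise Optimality).** *For $n\ge K$, the following are equivalent on every sample path: FP-MC ends with $L_n\le\varepsilon$; $L_n^\star\le\varepsilon$; and $\sum_k\tau_k(\varepsilon)\le n$.*

*Proof.* The first statement implies the second, and the second implies the third. After initialization, FP-MC never pulls a chain whose loss is at most $\varepsilon$, so $T_k\le\tau_k(\varepsilon)$ throughout. If the third statement holds, the budget lasts until $T_k=\tau_k(\varepsilon)$ for every $k$. ∎

With target $\varepsilon_n^\star(\delta)$, FP-MC thus has exactly the optimal PAC loss for every $n$. Knowing the future would not help it. The same proof applies to any rule that pulls only inaccurate chains, so a pass/fail signal for each estimate is all the oracle needs.

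We also use an exhaustive variant, FP-MC$_j$. It runs Step 2 on the chains $k\ne j$ only, and then gives all remaining pulls to chain $j$.

## 4 Performance Bounds

We begin with a single chain.

**Theorem 1 (First Accurate Time).** *For a generic chain, as $\varepsilon\to0$:*

1. *If $d=1$, then $\log\tau(\varepsilon)/\log(1/\varepsilon)\to1/2$ in probability.*
2. *If $d=2$, then $\log\tau(\varepsilon)/\log(1/\varepsilon)\Rightarrow\mathrm{Uniform}[1/2,1]$.*
3. *If $d\ge3$, then $\varepsilon\tau(\varepsilon)\Rightarrow R$, with $R$ as in (1).*

The proof is in Appendix C. After time inversion, the estimation error behaves like a Brownian motion, and $1/\tau$ becomes its last exit time from an ellipsoid. For $d\le2$ the motion is recurrent, so accuracy is reached after $o(1/\varepsilon)$ samples. Discreteness prevents it from being reached much before $\varepsilon^{-1/2}$.

Combining this theorem with Lemma 3 answers our question.

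**Theorem 2 (Optimal Loss).** *On every generic instance,*
$$nL_n^\star\Rightarrow\sum_kR_k.$$
*The limit has mean $\Lambda^\star$, and $\Lambda-K\le\Lambda^\star<\Lambda$.*

*If all $d_k\le2$ and exactly $J$ of them equal $2$, then*
$$\mathbb P(L_n^\star\le n^{-a})\longrightarrow\begin{cases}(2/a-1)^J,&1\le a<2,\\0,&a>2.\end{cases}$$
*In particular, for $K$ generic two-state chains with positive entries,*
$$\varepsilon_n^\star(\delta)=n^{-2/(1+(1-\delta)^{1/K})+o(1)}.$$

For one such chain, the median optimal loss is $n^{-4/3+o(1)}$. The next theorem shows how much of the gain survives when the whole budget must be spent.

**Theorem 3 (Exhaustive Oracles).** *Consider a generic instance.*

1. *For every $j$ and $z>0$, FP-MC$_j$ with target $z/n$ satisfies*
$$\mathbb P(nL_n\le z)\longrightarrow\mathbb P\Big(Q_j+\sum_{k\ne j}R_k\le z\Big).$$
*If $K\ge2$, this limit is strictly larger than $\Phi(z)$.*
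2. *If all $d_k\ge2$, every exhaustive algorithm satisfies $\lim_{z\downarrow0}\limsup_n\mathbb P(nL_n\le z)=0$.*

The polynomial gain for two-state chains therefore requires the freedom to stop. Without that freedom, an oracle can still estimate $K$ such chains as accurately as any one of them would be estimated from all $n$ samples.

We do not determine the exact optimum among exhaustive oracles. Theorems 2 and 3 place it between two distribution functions whose difference has integral $G_j-\Gamma_j\le1$, whatever $K$ and $S$.

Finally, we turn to algorithms that do not know the chains.

**Theorem 4 (Learners).**

1. *For every learner, even one allowed to report arbitrary estimates, Lebesgue-almost every instance satisfies*
$$\liminf_n\mathbb P(nL_n\le z)\le\Phi(z)\quad\text{for all }z>0.$$
2. *For every $\delta$, there is an exhaustive learner with $\mathbb P(nL_n\le z_\delta)\to1-\delta$ on every ergodic instance.*

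An algorithm is called uniformly good in [1] if $nL_n\to\Lambda$ on all instances. Since $\Phi(2\Lambda)<1$, no learner has this property, even in probability. The null set in part 1 cannot be removed, because FP-MC with one instance built into it is a learner.

We close this section with some comments on these results.

**An example.** Let each chain move around a cycle of length $S\ge2$, advancing with a Diophantine probability $p$ and otherwise staying put. Then $d=S$, all nonzero eigenvalues of $C$ equal $\lambda=2p(1-p)$, and $\Lambda=\lambda KS$. Formula (1) turns $Q=\lambda\chi^2_S$ into $R=\lambda\chi^2_{S-2}$, so each chain sheds two degrees of freedom. The limit laws in Theorems 2 and 3 are $\lambda\chi^2_{K(S-2)}$ and $\lambda\chi^2_{K(S-2)+2}$, where $\chi_0^2=0$. For $S=3$ we get $\Lambda^\star=\Lambda/3$.

**The size of the gap.** Take $K$ copies of a generic chain with $d\ge3$. The limit of $n$ times the optimal PAC loss has the following asymptotics.

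| | Learners and static oracles | Adaptive oracles, exhaustive or not |
|---|---|---|
| $K\to\infty$, $\delta$ fixed | $2\lambda_1K\log K$ | $\Gamma K$ |
| $\delta\to0$, $K$ fixed | $2\lambda_1K\log(1/\delta)$ | $2\lambda_1\log(1/\delta)$ |

For exhaustive oracles, these are the common asymptotics of our upper and lower bounds. To verify the table, note that the optimal static split is unique (Appendix E) and hence equal, so $F(z_\delta/K)^K=1-\delta$. Also $\log\mathbb P(Q>u)\sim-u/(2\lambda_1)$, and the same holds for $R$ and for finite sums of these variables. The remaining entry follows from the law of large numbers. The static benchmark can thus exceed the optimum by an arbitrarily large factor.

**The effect of mixing.** None of the limit laws involves the stationary distributions or the mixing times. These quantities may affect the speed of convergence, which we do not estimate.

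## 5 Conclusion

We determined the smallest loss that allocation can achieve when estimating several generic Markov chains. It is governed by harmonic means for chains with at least three free parameters, and it has a random polynomial order for two-state chains. A static benchmark remains correct for learners on almost every instance, with $z_\delta$ in place of $\Lambda$. The exact optimum for exhaustive oracles remains open, as does the regime in which $K$ grows with $n$.

## A Brownian Estimates

Let $B$ be a Brownian motion in $\mathbb R^d$, started at $0$, with covariance $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The time-inverted process $\widetilde B(s)=sB(1/s)$ has the same law, and $B(t)/t=\widetilde B(1/t)$. Put
$$\theta(\varepsilon)=\inf\{t>0:\|B(t)\|^2\le\varepsilon t^2\}.$$

**Lemma 4.** *If $d\ge3$, then $\varepsilon\theta(\varepsilon)$ has the law of $R$.*

*Proof.* By scaling, take $\varepsilon=1$. Write $\widetilde B=A^{1/2}\beta$, with $\beta$ a standard Brownian motion. Then $1/\theta(1)$ is the last time $\zeta$ at which $\beta$ lies in the ellipsoid $E=\{y:\|A^{1/2}y\|\le1\}$.

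Let $U$ be uniform on the unit sphere, and set
$$Y=A^{-1/2}U,\qquad h(y)=\mathbb E\|y-Y\|^{2-d}.$$
Newton's theorem says that $h$ is constant in the interior of $E$. We recall the argument. Let $E_\eta=(1+\eta)E\setminus E$. In polar coordinates around an interior point $y$ of $E$,
$$\nabla_y\int_{E_\eta}\|y-y'\|^{2-d}dy'=(d-2)\int_{\|\omega\|=1}\omega\,l(\omega)\,d\omega,$$
where $l(\omega)$ is the length cut out by $E_\eta$ on the ray from $y$ in direction $\omega$. We have $l(\omega)=l(-\omega)$, because this holds for a spherical shell and linear maps preserve ratios of lengths on a line. So the gradient vanishes. As $\eta\downarrow0$, the uniform law on $E_\eta$ converges to the law of $Y$, which proves the claim.

The function $h$ is the potential of a bounded density on a smooth hypersurface, so it is continuous on $\mathbb R^d$. It is harmonic outside $E$ and vanishes at infinity. By optional stopping, a standard Brownian motion started at $y$ hits $E$ with probability $h(y)/h(0)$.

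Let $p_t$ be the standard heat kernel. Since $\|y\|^{2-d}$ is proportional to $\int_0^\infty p_t(y)\,dt$, the Markov property gives, for a constant $c$,
$$\mathbb P(\zeta\ge s)=\frac{\mathbb E\,h(\beta(s))}{h(0)}=c\int_s^\infty\mathbb E\,p_t(Y)\,dt.$$
Put $\psi(r)=\mathbb E\exp(-r\|Y\|^2/2)$. Then $\zeta$ has density proportional to $s^{-d/2}\psi(1/s)$. Hence $\theta(1)$ has density proportional to $r^{d/2-2}\psi(r)$.

On the other hand, $Q$ has the law of $\|B(1)\|^2$, and $B(1)$ has density proportional to $\exp(-\|A^{-1/2}y\|^2/2)$. In polar coordinates, the density of $Q$ is therefore proportional to $r^{d/2-1}\psi(r)$. Comparing the two densities gives (1). ∎

**Lemma 5.** *If $d=2$, $c>0$ and $0<u<v<w$, then as $\nu\to\infty$,*
$$\mathbb P\big(\exists t\in[\nu^u,\nu^v]:\ \|B(t)\|\le c\,\nu^{-w/2}t\big)\longrightarrow\frac{v-u}{w-u}.$$

*Proof.* Put $a=w-v$ and $b=w-u$. By time inversion and scaling, the probability equals
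$$\mathbb P\big(\exists s\in[\nu^a,\nu^b]:\|B(s)\|\le c\big).$$
The claimed limit $1-a/b$ does not depend on $c$, so by equivalence of norms we may assume that $B$ is standard.

In probability, $\log\|B(\nu^a)\|/\log\nu\to a/2$. Fix $b'>a$. Since $\log\|y\|$ is harmonic, the probability that after time $\nu^a$ the motion reaches radius $c$ before radius $\nu^{b'/2}$ tends to $1-a/b'$. By scaling, it first reaches the latter radius at a time $\nu^{b'+o(1)}$, in probability. Thus $1-a/b'$ is an asymptotic lower bound if $b'<b$, and an asymptotic upper bound if $b'>b$. Let $b'\to b$. ∎

## B Technical Lemmas

We use the centered case of the following strong approximation.

**Lemma 6 ([15, Theorem 1]).** *Let $M$ be a separable vector-valued process with $M(0)=0$. Suppose random times $0=\sigma_0<\sigma_1<\cdots$ divide it into i.i.d. cycles, each consisting of its length and its increment path. Assume that $\sigma_1$ and $\sup_{t\le\sigma_1}\|M(t)\|$ have a finite exponential moment, and that $\mathbb EM(\sigma_1)=0$. Then $M$ can be coupled with a Brownian motion $B$ of covariance $\operatorname{Cov}(M(\sigma_1))/\mathbb E\sigma_1$ so that $M(t)-B(t)=O(\log t)$ almost surely.*

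**Lemma 7 (Coupling).** *An ergodic chain can be coupled with the Brownian motion of Appendix A so that, almost surely as $t\to\infty$,*
$$t\sqrt{\ell(\lceil t\rceil)}=(1+o(1))\|B(t)\|+O(\log t).$$

*Proof.* Put $W_T(x,y)=N_T(x,y)-N_T(x)P(x,y)$ and $b(x,y)=\alpha(1-SP(x,y))$. Then
$$\widehat P_T(x,y)-P(x,y)=\frac{W_T(x,y)+b(x,y)}{N_T(x)+\alpha S}.$$
Since $N_T(x)/T\to\pi(x)$ almost surely,
$$T^2\ell(T)=(1+o(1))\sum_{x,y}\frac{(W_T(x,y)+b(x,y))^2}{\pi(x)}.\tag{2}$$

The array $M(T)=(W_T(x,y)/\sqrt{\pi(x)})_{x,y}$ is a martingale with bounded increments. A step from $x$ changes only block $x$, with conditional covariance $C_x/\pi(x)$.

Let $\sigma_i$ be the return times to the initial state. The cycle lengths have exponential tails, and a cycle contains on average $\pi(x)\mathbb E\sigma_1$ steps from $x$. Optional stopping gives $\mathbb EM(\sigma_1)=0$ and $\operatorname{Cov}(M(\sigma_1))=C\,\mathbb E\sigma_1$.

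Apply Lemma 6 to $M(\lfloor t\rfloor)$, and identify the range of $C$ with $\mathbb R^d$. The oscillation of $B$ on $[T-1,T]$ is almost surely $O(\log T)$, so (2) gives the claim. ∎

**Lemma 8 (Lower Bound on the Loss).** *For a generic chain with $d\le2$ and any $\gamma>0$, almost surely $\ell(T)\ge T^{-2-\gamma}$ for all large $T$.*

*Proof.* If some $P(x,y)=0$, then $W_T(x,y)+b(x,y)=\alpha$, and (2) suffices. Otherwise $d=S(S-1)$, so $S=2$. Put $p=P(1,2)$ and $q=P(2,1)$. By genericity $p$ or $1-p$ is Diophantine, and hence $p$ is.

Let $Y(m)$ count the moves to state 2 among the first $m$ steps from state 1. Define $Y'(m)$ symmetrically. These are independent binomial processes with parameters $p$ and $q$ [6].

Suppose that $T$ is large and $\ell(T)<T^{-2-\gamma}$. Set $m=N_T(1)$ and $m'=N_T(2)$. By (2), $m$ belongs to the deterministic set
$$\mathcal M=\{m\ge1:\operatorname{dist}(mp-b(1,2),\mathbb Z)\le m^{-\gamma/3}\},$$
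and
$$|Y(m)-mp|\le2,\qquad|Y'(m')-m'q|\le2.\tag{3}$$
Moves between the two states alternate, so $|Y(m)-Y'(m')|\le1$. Hence $|m'q-mp|\le5$.

Let $A_m$ be the event that (3) holds for some $m'$ with $|m'q-mp|\le5$. There are boundedly many such $m'$, all of order $m$. Binomial point probabilities are $O(m^{-1/2})$, so independence gives $\mathbb P(A_m)=O(1/m)$.

If $m_1<m_2$ both lie in $\mathcal M\cap[2^i,2^{i+1})$, then $\operatorname{dist}((m_2-m_1)p,\mathbb Z)\le2^{1-i\gamma/3}$. The Diophantine condition gives $m_2-m_1\ge c'2^{i\gamma/(3\kappa)}$. This dyadic block therefore contributes $O(2^{-i}+2^{-i\gamma/(3\kappa)})$ to $\sum_{m\in\mathcal M}1/m$, and the sum is finite.

By Borel–Cantelli, only finitely many $A_m$ with $m\in\mathcal M$ occur. Since $N_T(1)\to\infty$, the lemma follows. ∎

**Proof of Lemma 1.** For $d\ge3$, the mean of $R$ is immediate from (1), and the stochastic order holds because $\Gamma/r$ is decreasing. Both claims are trivial for $d\le2$.

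Let $\varphi(s)=\mathbb Ee^{-sQ}=\prod_i(1+2\lambda_is)^{-1/2}$. Then $\mathbb E[1/Q]=\int_0^\infty\varphi$, and Jensen's inequality gives $\Gamma<G$. Also
$$-\frac{\varphi'(s)}{\varphi(s)}=\sum_i\frac{\lambda_i}{1+2\lambda_is}\ge\frac G{1+2\lambda_1s},$$
so $\varphi(s)\le(1+2\lambda_1s)^{-G/(2\lambda_1)}$. If $G>2\lambda_1$, integration gives $\Gamma\ge G-2\lambda_1$. Otherwise that bound is trivial.

Finally, for a unit vector $v$, the number $v^\top C_xv$ is the variance of a variable whose range has length at most $\sqrt2$. Hence $\lambda_1\le1/2$. ∎

**Proof of Lemma 2.** Apply Lemma 7 independently to each chain. If $T_k/n\to\eta_k>0$ in probability, then $B_k(T_k)-B_k(\eta_kn)=o_{\mathbb P}(\sqrt n)$. Consequently
$$n\ell_k(T_k)=\frac{\|B_k(\eta_kn)\|^2}{\eta_k^2n}+o_{\mathbb P}(1),$$
which proves the first claim.

For a static allocation, $\mathbb P(nL_n\le z)=\prod_k\mathbb P(\ell_k(T_k)\le z/n)$. Pass to a subsequence along which $T_k/n\to\eta_k\ge0$ and each $T_k$ is constant or tends to infinity. If $T_k\to\infty$, the $k$th factor tends to $F_k(\eta_kz)$. If $T_k$ is constant, it tends to $0$. Indeed, all entries of $\widehat P_T$ are positive rationals, so a generic chain satisfies
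$$\ell(T)>0\quad\text{for all }T\ge1.\tag{4}$$
In either case the limiting product is at most $\Phi(z)$. ∎

## C Proof of Theorem 1

We use the coupling of Lemma 7 and write $\nu=1/\varepsilon$. By (4), $\tau(\varepsilon)\to\infty$ almost surely.

**Case $d\ge3$.** By the Dvoretzky–Erdős test [17], almost surely $\|B(t)\|\ge t^{1/3}$ for all large $t$. Hence
$$\ell(\lceil t\rceil)=(1+o(1))\|B(t)\|^2/t^2.$$
By Lemma 4 and monotonicity, $\theta(\varepsilon)\to\infty$ almost surely as well. For each $c>1$, it follows that almost surely, for all small $\varepsilon$,
$$\theta(c\varepsilon)\le\tau(\varepsilon)\le\theta(\varepsilon/c)+1.$$
After multiplication by $\varepsilon$, the outer terms have the laws of $R/c$ and $cR+\varepsilon$. Let $\varepsilon\to0$ and then $c\downarrow1$.

**A bound for $d\le2$.** Lemma 8, applied at $T=\tau(\varepsilon)$, shows that for each $\gamma>0$, almost surely for all large $\nu$,
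$$\tau(\varepsilon)\ge\nu^{1/(2+\gamma)}\ge\nu^{1/2-\gamma}.\tag{5}$$

**Case $d=2$.** Fix $v\in(1/2,1)$ and a small $\gamma>0$. The two implications below hold almost surely for all large $\nu$.

First, suppose $\|B(t)\|\le\frac12\nu^{-1/2}t$ for some $t\in[\nu^{1/2+\gamma},\nu^{v-\gamma}]$. Then $\nu^{-1/2}t\ge\nu^\gamma$ dominates the logarithmic error in Lemma 7. So $\ell(\lceil t\rceil)\le\varepsilon$, and $\tau(\varepsilon)\le\nu^v$. Lemma 5 with $w=1$ yields
$$\liminf\mathbb P(\tau(\varepsilon)\le\nu^v)\ge\frac{v-1/2-2\gamma}{1/2-\gamma}.$$

Conversely, suppose $t=\tau(\varepsilon)\le\nu^v$. By (5), $t\ge\nu^{1/2-\gamma}$, so Lemma 7 gives
$$\|B(t)\|\le2\nu^{-1/2}t+O(\log\nu)\le\nu^{-1/2+2\gamma}t.$$
Lemma 5 with $w=1-4\gamma$ yields
$$\limsup\mathbb P(\tau(\varepsilon)\le\nu^v)\le\frac{v-1/2+\gamma}{1/2-3\gamma}.$$

As $\gamma\downarrow0$, both bounds tend to $2v-1$. This is the distribution function of the uniform law on $[1/2,1]$.

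**Case $d=1$.** By the arcsine law, $B$ has a zero $t\in[\nu^{1/2+\gamma},\nu^{1/2+2\gamma}]$ with probability tending to one. At such a zero, Lemma 7 gives $\ell(\lceil t\rceil)=O(t^{-2}\log^2t)\le\varepsilon$ for large $\nu$. Together with (5), and since $\gamma$ is arbitrary, this completes the proof. ∎

## D Proofs of Theorems 2 and 3

Theorem 1 implies $\varepsilon\tau_k(\varepsilon)\Rightarrow R_k$ in all three cases, because $R_k=0$ when $d_k\le2$. The convergence is joint in $k$ by independence. No sum of the $R_k$ has an atom in $(0,\infty)$.

### D.1 Proof of Theorem 2

Take $\varepsilon=z/n$ with $z>0$. By Lemma 3,
$$\mathbb P(nL_n^\star\le z)=\mathbb P\Big(\sum_k\varepsilon\tau_k(\varepsilon)\le z\Big)\longrightarrow\mathbb P\Big(\sum_kR_k\le z\Big).$$
The statements about the mean follow from Lemma 1.

Suppose now that all $d_k\le2$. A sum of $K$ positive numbers is within a factor $K$ of their maximum. Hence
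$$\frac{\log\sum_k\tau_k(\varepsilon)}{\log(1/\varepsilon)}\Rightarrow V,$$
where $V$ is the maximum of $1/2$ and $J$ independent uniform variables on $[1/2,1]$. For $a\ne2$, Lemma 3 with $\varepsilon=n^{-a}$ gives $\mathbb P(L_n^\star\le n^{-a})\to\mathbb P(V\le1/a)$, which is the stated limit. The formula for $\varepsilon_n^\star(\delta)$ follows by solving $(2/a-1)^K=1-\delta$. ∎

### D.2 Proof of Theorem 3

**Part 1.** Put $\varepsilon=z/n$ and $T=n-\sum_{k\ne j}\tau_k(\varepsilon)$. The algorithm meets its target exactly when $T\ge1$ and $T\ell_j(T)\le\varepsilon T$. The variable $T$ is independent of chain $j$, and
$$\varepsilon T\Rightarrow z-\sum_{k\ne j}R_k,$$
a limit that is almost surely nonzero.

Along deterministic values of $T$ with $\varepsilon T\to y\ne0$, the success probability tends to $F_j(y)$, by Lemma 2 for one chain. The extended continuous mapping theorem and bounded convergence now give the limit $\mathbb EF_j(z-\sum_{k\ne j}R_k)$, as claimed.

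By Lemma 1, this limit is at least $\mathbb P(\sum_kQ_k\le z)$. For $K\ge2$, each box $\prod_k[0,z_k]$ with $\sum_kz_k\le z$ lies in the simplex $\{q\ge0:\sum_kq_k\le z\}$ and misses a part of it of positive volume. The $Q_k$ have positive densities on $(0,\infty)$, so $\mathbb P(\sum_kQ_k\le z)>\Phi(z)$.

**Part 2.** Some chain receives between $n/K$ and $n$ pulls. By Lemma 7, almost surely,
$$\sqrt{nL_n}\ge(1-o(1))\min_k\min_{n/K\le t\le n}\frac{\|B_k(t)\|}{\sqrt n}-o(1).$$
The law of the double minimum does not depend on $n$. It has no atom at zero, since Brownian motion in dimension at least two never returns to the origin. ∎

## E Proof of Theorem 4

### E.1 The Lower Bound

Draw all rows of all matrices independently and uniformly from the simplex, and then generate an infinite trajectory of each chain. Probabilities below refer to this joint law. Write $\mathbf P$ for the random instance, on which $F_k$ and $\Phi$ now depend. Fix $z>0$.

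**Step 1: One chain.** Given $T$ transitions, the rows of $P$ are independent with laws $\mathrm{Dirichlet}(1+N_T(x,\cdot))$. Let $\bar P_T$ be the posterior mean, and set
$$V_T=\big(\sqrt{N_T(x)}\,(P(x,y)-\bar P_T(x,y))\big)_{x,y}.$$
For any reported estimate, $T$ times its loss equals $\|V_T-a\|^2$, where the array $a$ is determined by the data and the estimate. Define
$$g(T,u)=\sup_a\mathbb P\big(\|V_T-a\|^2\le u\mid\text{the first }T\text{ transitions}\big).$$

By the central limit theorem for Dirichlet laws, the posterior law of $V_T$ almost surely converges to $\mathcal N(0,C)$. This Gaussian is nondegenerate on the space of arrays with zero row sums. Weak convergence to a nondegenerate Gaussian is uniform over convex sets [18], and a centered Gaussian gives a ball the most mass when the ball is centered at zero [19]. Hence $\sup_u|g(T,u)-F(u)|\to0$ almost surely.

For fixed $T\ge1$, some row has been visited and has a bounded posterior density. So $g(T,u)\to0$ as $u\downarrow0$. These two facts imply that, almost surely,
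$$\Delta_n:=\sum_k\max_{1\le T\le n}|g_k(T,zT/n)-F_k(zT/n)|\longrightarrow0.$$
Since $\Delta_n\le K$, also $\mathbb E\Delta_n\to0$.

**Step 2: Adaptive sampling.** Let $\mathcal H_n$ be the learner's final information, including its randomness. The sampling rule contributes to the likelihood only a factor that does not depend on $\mathbf P$. Given $\mathcal H_n$, the matrices are therefore independent, with the posteriors of Step 1 at the times $T_k$. Consequently
$$\mathbb P(nL_n\le z\mid\mathcal H_n)\le\prod_kg_k(T_k,zT_k/n)\le\prod_kF_k(zT_k/n)+\Delta_n.\tag{6}$$
The last product is at most $\Phi(z)$. On the event $\{\min_kT_k<m\}$, it is also at most $\max_kF_k(zm/n)$, which tends to zero for fixed $m$.

**Step 3: Almost every instance.** Let $D$ be a Borel set of instances and let $\eta>0$. The trajectories determine $\mathbf P$ almost surely. So there are an integer $m$ and an event $D_m$, depending on the first $m$ transitions of each chain, with $\mathbb P(D_m\triangle\{\mathbf P\in D\})\le\eta$.

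Both $D_m\cap\{\min_kT_k\ge m\}$ and $\{\min_kT_k<m\}$ belong to $\mathcal H_n$. Applying (6) on each gives
$$\limsup_n\mathbb P(\mathbf P\in D,\ nL_n\le z)\le2\eta+\mathbb E\big[\mathbf 1\{\mathbf P\in D\}\,\Phi(z)\big].$$
Let $\eta\downarrow0$ and apply Fatou's lemma. Since $D$ is arbitrary, $\liminf_n\mathbb P(nL_n\le z\mid\mathbf P)\le\Phi(z)$ almost surely. This holds simultaneously for all rational $z$, and then for all $z$ by monotonicity and the continuity of $\Phi$. ∎

### E.2 The Upper Bound

The number $z_\delta$ is the minimum of $\sum_kz_k$ subject to $\sum_k\log F_k(z_k)\ge\log(1-\delta)$. Gaussian measures are log-concave [20], so $r\mapsto\log F_k(r^2)$ is concave. It is also strictly increasing, and the square root is strictly concave. Hence $\log F_k$ is strictly concave.

It follows that the minimizer $(z_k^*)$ is unique: the midpoint of two distinct minimizers would be strictly feasible and could be decreased. All its coordinates are positive.

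The minimizer depends continuously on the instance. Indeed, convergence of the matrices implies uniform convergence of the $F_k$. The point $(z_k^*+\eta)_k$ is then eventually feasible for every $\eta>0$. So the perturbed minimizers are bounded, and each of their limit points is feasible with sum at most $z_\delta$. Each limit point therefore equals $(z_k^*)$.

For large $n$, the learner pulls each chain $\lceil\sqrt n\rceil$ times and computes the minimizer for the estimated matrices. It then spends the remaining budget in proportion to this minimizer, rounding arbitrarily. By consistency of the estimates, $T_k/n\to z_k^*/z_\delta$ in probability. Lemma 2 gives
$$\mathbb P(nL_n\le z_\delta)\longrightarrow\prod_kF_k(z_k^*)=1-\delta.\qquad∎$$
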